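# Closing More Than Half of the Gap of the Spectral Bound for D-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko, Lee and Wayne bounded the optimal determinant $Z$ of a D-optimal design problem by a spectral bound $\mathcal S$. We show that there is an absolute constant $\theta>1/2$ such that, for every problem with rational data and $Z>0$, an upper bound no greater than $(1+\epsilon)Z^\theta\mathcal S^{1-\theta}$ can be computed in deterministic polynomial time. The margin $\theta-1/2$ is very small, and we do not evaluate it. We also show that (*i*) the natural, factorization and linx bounds have this property for no $\theta>1/2$, and they exceed the new bound by an exponential factor on a family of saturated designs, (*ii*) $\theta$ cannot be taken arbitrarily close to 1 unless P = NP, and (*iii*) when the fixed design points span, there is an explicit exponent depending on a condition number.

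KEY WORDS AND PHRASES: D-optimal; Spectral bound; Maximum-entropy sampling; Semidefinite programming; Approximation algorithm.

## 1. Introduction.

An experimenter has a finite list of candidate points $x_i$ $(i\in N)$, each a $1\times m$ vector, and observes $x_i\beta$ with noise at every point selected. For $S\subset N$, let $X(S)$ have the rows $x_i$, $i\in S$, and put $D(S):=X(S)^\top X(S)$. Given sets $F\subset E\subset N$ of sizes $f$ and $e$, and an integer $s$ with $f<s<e$, the D-optimal design problem asks for

$$Z:=\max\{\det D(S)\ :\ F\subset S\subset E,\ |S|=s\}.$$

We assume throughout that the data are rational and that $Z>0$.

For nonsingular $D(F)$, let $G:=I+X(E\setminus F)D(F)^{-1}X(E\setminus F)^\top$. The main result of Ko, Lee and Wayne (1998) is that $Z\le\min\{\mathcal H,\mathcal S\}$. Here the *spectral bound* $\mathcal S$ is $\det D(F)$ times the product of the $s-f$ greatest eigenvalues of $G$. The *Hadamard bound* $\mathcal H$, a variant of a bound of Welch (1982), uses the greatest diagonal entries instead. For singular $D(F)$, they add $(\alpha/|N|)D(N)$ to $D(F)$, and we let $\mathcal S$ denote the limit of their bound as $\alpha\to0$.

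Much of the later progress has come through maximum-entropy sampling (Ko, Lee and Queyranne (1995)), which is equivalent to our problem (Li et al. (2024); Ponte, Fampa and Lee (2025)). Besides the continuous relaxation, or *natural bound*, the leading bounds are the *factorization bound* (Nikolov (2015); Li and Xie (2024); augmented by Li (2025)) and the *linx bound* of Anstreicher (2020). The latter was strengthened through scaling by Chen, Fampa and Lee (2023b) and by Shen and Kılınç-Karzan (2026). The factorization bound never exceeds $\mathcal S$ (Chen, Fampa and Lee (2023a)), and Ponte et al. (2026) prove the same for a bound of linx type. These dominance results do not say how much is gained. Nikolov's guarantee for the factorization bound is a factor exponential in the number of points chosen, whatever the ratio $\mathcal S/Z$. Xu (2026) bounds that ratio in terms of an entropy.

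We say that a bound $B$ *closes the fraction $\theta$ of the gap* if

$$Z\le B\le Z^\theta\mathcal S^{1-\theta},$$

that is, if $0\le\log(B/Z)\le(1-\theta)\log(\mathcal S/Z)$. We know of no published guarantee of this kind with a fixed $\theta>0$.

In Section 2, we show that an efficient bound cannot close a fraction near 1 unless P = NP. In Section 3, we state the main result: up to a prescribed tolerance, a fixed fraction greater than $1/2$ can be closed on every instance. We show that the natural, factorization and linx bounds cannot do this, and we develop the tools for the proof. In Section 4, we give the algorithm and analyze it. The result is theoretical, and we report no experiments.

Several ingredients come from earlier work. We use Anstreicher's linx function, and the objective of the NLP bound of Anstreicher et al. (1999), which is also the softmax extension of Gillenwater, Kulesza and Taskar (2012). Our rounding rests on an inequality of Anari and Oveis Gharan (2017), and it is derandomized in the manner of Singh and Xie (2020). We round semidefinite programs by truncation, as do Charikar and Wirth (2004). The model for passing $1/2$ by semidefinite programming is the maximum-cut problem (Goemans and Williamson (1995); Feige and Langberg (2001) for parts of prescribed size).

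## 2. Computational Complexity.

We first explain why we seek a fixed fraction, and why we measure it against $\mathcal S$ rather than $\mathcal H$. The reduction is of the type used by Ko, Lee and Queyranne.

**Proposition 2.1.** (See Chlebík and Chlebíková (2006).) There is a constant $c>0$ such that, given a cubic graph and an integer $r$, it is NP-hard to distinguish whether the largest independent set has size at least $r$ or at most $(1-c)r$.

**Proposition 2.2.** Suppose that P $\ne$ NP, and consider problems with $D(F)=I$. For some $\theta<1$, no polynomial-time algorithm always computes a number in $[Z,\,2Z^\theta\mathcal S^{1-\theta}]$. With $\mathcal H$ in place of $\mathcal S$, this holds for every $\theta\in(0,1]$.

**Proof:** Given a cubic graph, let the fixed points be the unit vectors indexed by its edges. Let the free points be the rows of its vertex-edge incidence matrix, and let $s-f=r$. Then $G$ is $4I$ plus the adjacency matrix, and $Z$ is the greatest principal minor of $G$ of order $r$. Also, $\mathcal H=4^r$ and $\mathcal S\le7^r$.

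In the first case of Proposition 2.1, $Z=4^r$. In the second case, every $r$ vertices contain a matching with at least $cr/2$ edges, so Fischer's inequality gives $Z\le4^r(15/16)^{cr/2}$. The computed number then falls below $4^r$ for large $r$, provided that $(15/16)^{c\theta/2}(7/4)^{1-\theta}<1$. This holds for $\theta$ near 1. For $\mathcal H$, the factor $7/4$ is absent. Bounded values of $r$ are handled by enumeration. ■

## 3. Upper Bounds.

Let $n:=e-f$, $k:=e-s$, and

$$C:=I-X(E\setminus F)D(E)^{-1}X(E\setminus F)^\top .$$

This matrix is positive semidefinite. Write $C[T]$ for a principal submatrix and $\lambda_i(C)$ for the $i$th greatest eigenvalue. For $k$-sets $T\subset E\setminus F$, define

$$g(T):=\log\det C[T],\qquad z:=\max_Tg(T),\qquad \sigma:=\sum_{i=1}^k\log\lambda_i(C),\qquad\gamma:=\sigma-z .$$

As in Ponte, Fampa and Lee (2025), $\det D(E\setminus T)=\det D(E)\det C[T]$. When $D(F)$ is nonsingular, $C=G^{-1}$ and $\det G=\det D(E)/\det D(F)$. Hence

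$$Z=\det D(E)\exp(z),\qquad \mathcal S=\det D(E)\exp(\sigma),\qquad\gamma=\log(\mathcal S/Z).$$

By continuity, these formulas also hold when $D(F)$ is singular.

**Proposition 3.1.** There are an absolute constant $\theta>1/2$ and a deterministic algorithm with the following property. Given a problem with rational data and $Z>0$, and given $\epsilon\in(0,1)$, it finds a feasible design $\hat S$ and a number $\mathcal B$ with

$$Z\ \le\ \mathcal B\ \le\ (1+\epsilon)\big(\det D(\hat S)\big)^\theta\,\mathcal S^{1-\theta}\ \le\ (1+\epsilon)Z^\theta\mathcal S^{1-\theta}.$$

Its running time is polynomial in the size of the data and in $\log(1/\epsilon)$.

We will prove this in the following form, which also covers maximum-entropy sampling.

**Proposition 3.2.** There is an absolute constant $\delta\in(0,1)$ with the following property. Let $0<k<n$, let $C$ be any rational positive-semidefinite matrix of order $n$ and rank at least $k$, and let $\epsilon\in(0,1)$. In deterministic time polynomial in the size of $C$ and in $\log(1/\epsilon)$, we can find a $k$-set $T$ with

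$$\sigma-g(T)\le(2-\delta)\gamma+\epsilon .$$

To deduce Proposition 3.1, put $\theta:=1/(2-\delta)$ and $\hat S:=E\setminus T$. Then $z\le\theta g(T)+(1-\theta)\sigma+\epsilon$. We take for $\mathcal B$ any number between $\exp(\epsilon)$ and $\exp(2\epsilon)$ times $(\det D(\hat S))^\theta\mathcal S^{1-\theta}$, and rescale $\epsilon$.

We do not claim that $\mathcal B$ is the least known bound on every instance. One may of course take its minimum with $\mathcal H$ or any other bound. The next example shows that the leading relaxations do not satisfy Proposition 3.1.

**Example 3.3. Saturated Designs.** Let $F=\emptyset$, $e=2m$ and $s=m$. Then $C=BB^\top$, where $(B\ \,B')$ is an orthogonal matrix with two blocks of $m$ columns, and $\mathcal S=\det D(E)$. Each bound below is a maximum over $y\in[0,1]^{2m}$ with $\sum y_i=m$. Here and later, products and quotients of vectors are taken entrywise.

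The natural bound maximizes $\det(X(E)^\top\mathrm{Diag}(y)X(E))$. The factorization bound maximizes $\mathcal S\det(B^\top\mathrm{Diag}(y)B)$, and augmentation has no effect because $C$ is singular. At $y_i=1/2$, both objectives equal $2^{-m}\mathcal S$.

The linx bound, with arbitrary positive scale vectors $a$ and $b$ in its two terms, maximizes

$$\mathcal S\,\det\big(C\,\mathrm{Diag}(ay)\,C+\mathrm{Diag}(b(1-y))\big)^{1/2}\prod_i\big(a_i^{y_i}b_i^{1-y_i}\big)^{-1/2}.$$

By a Schur complement, the determinant is at least

$$\det\big(B^\top\mathrm{Diag}(ay)B\big)\,\det\big(B'^\top\mathrm{Diag}(b(1-y))B'\big).$$

Let $y$ be the diagonal of $C$. The Cauchy–Binet formula and the weighted arithmetic-geometric mean inequality give $\det(B^\top\mathrm{Diag}(c)B)\ge\prod c_i^{y_i}$ for $c\ge0$. The same holds for $B'$ with exponents $1-y_i$. So the linx bound is at least $\mathcal S\prod(y_i^{y_i}(1-y_i)^{1-y_i})^{1/2}\ge2^{-m}\mathcal S$.

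Now let $X(E)$ have independent standard normal entries. Each $\det D(S)$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_m$. Its $r$th moment is therefore at most $(m!)^r(3m)^{r^2}$. A union bound with $r$ large gives $Z\le m!\,2^{o(m)}$ with probability tending to 1. Likewise, $\det D(E)$ is a product of $\chi^2_{m+1},\dots,\chi^2_{2m}$, so its reciprocal has mean $O(m!/(2m)!)$. Hence $\mathcal S/Z\ge2^{2m-o(m)}$ with probability tending to 1, and this persists when the entries are rounded finely enough.

On these problems, none of the three bounds closes more than $1/2+o(1)$ of the gap. Each exceeds $\mathcal B$ by a factor of at least $2^{(2\theta-1-o(1))m}$. We make no such claim for masked bounds or for the lifted bound of Anstreicher (2018). ■

We turn to the tools for Proposition 3.2. We may assume that $C$ is positive definite. Indeed, $\lambda_k(C)$ and the guaranteed value of $\det C[T]$ are at least $2^{-p}$, where $p$ is polynomial in the size of $C$. So adding an exponentially small multiple of $I$ changes $\sigma$, $z$ and the value of the output by less than any prescribed multiple of $\epsilon$.

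Let $A:=C^{1/2}$ and $\mathcal Y:=\{y\in[0,1]^n:\sum y_i=k\}$. Call $y\in\mathcal Y$ *interior* if $0<y_i<1$ for all $i$. With $Y:=\mathrm{Diag}(y)$ and $t>0$, define

$$M_t(y):=tAYA+I-Y,$$

$$\Lambda_t(y):=\log\det M_t(y)-k\log t,\qquad R_t(y):=\log\det(I-Y+tYC)-k\log t .$$

Let $\Lambda:=\inf_t\Lambda_t$, $R:=\inf_tR_t$ and $\omega_t:=R_t-\Lambda_t$. The matrix $M_t(y)$ is positive definite, since a null vector $a$ would have $a=Ya$ and $YAa=0$, hence $a^\top Aa=0$. The functions $\Lambda_t$ and $\Lambda$ are concave on $\mathcal Y$.

For interior $y$, both $\Lambda_t(y)$ and $R_t(y)$ have the form

$$\log\det(I-Y)+\sum_j\log(1+t\mu_j)-k\log t. \tag{1}$$

The $\mu_j>0$ are the eigenvalues of $(I-Y)^{-1}AYA$ and of $AY(I-Y)^{-1}A$, respectively. So both are convex in $\log t$, and each is least where $\sum t\mu_j/(1+t\mu_j)=k$.

For interior $y$, choose $Q$ with $Q^\top M_t(y)Q=I$. For $h\in\mathbb R^n$ and $H:=\mathrm{Diag}(h)$, let

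$$\Delta_{y,t}(h):=Q^\top(tAHA-H)Q,\qquad\Omega_{y,t}(h):=\sqrt t\,Q^\top(AH-HA)Q .$$

The first is symmetric and the second is skew-symmetric. Another choice of $Q$ changes them by an orthogonal similarity. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. Finally, let

$$|h|_y:=\max_i\frac{|h_i|}{\min\{y_i,1-y_i\}}.$$

**Lemma 3.4.** If $y$ is interior and $y+h\in\mathcal Y$, then

$$\Lambda_t(y+h)=\Lambda_t(y)+\log\det\big(I+\Delta_{y,t}(h)\big),$$

$$R_t(y+h)=\Lambda_t(y)+\log\det\big(I+\Delta_{y,t}(h)+\Omega_{y,t}(y+h)\big).$$

In particular, $\omega_t(y)=\frac12\sum\log(1+\nu_j^2)\ge0$, where the $\nu_j$ are the singular values of $\Omega_{y,t}(y)$. If $v$ is the incidence vector of a $k$-set $T$, then for all $t$,

$$R_t(v)=g(T),\qquad\Lambda_t(v)=2\log\det A[T]\ge2g(T)-\sigma.$$

**Proof:** The first identity is immediate. With $B:=\sqrt tA$, we have

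$$\det(I-Y+tYC)=\det\big(I+(B-I)Y(B+I)\big)=\det\big(M_t(y)+BY-YB\big).$$

Applied at $y+h$, this gives the second.

The formula for $R_t(v)$ follows from block triangularity. Next, $M_t(v)=LL^\top$, where $L$ has the columns of $\sqrt tA$ indexed by $T$ and the remaining columns of $I$. This gives the formula for $\Lambda_t(v)$, which is Anstreicher's identity. Finally, expanding $\det A^2[T]$ and $\det A[T]$ by the Cauchy–Binet formula in an eigenbasis of $A$ gives $\det C[T]\le\exp(\sigma/2)\det A[T]$. ■

A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. For $\alpha\in[0,1]^n$, let $\mathrm{cap}_\alpha(p):=\inf_{\zeta>0}p(\zeta)/\prod\zeta_i^{\alpha_i}$.

**Lemma 3.5.** (Anari and Oveis Gharan (2017).) Let $p$ and $r$ be multilinear stable polynomials in $n$ variables, with nonnegative coefficients $p_T$ and $r_T$. For every $\alpha\in[0,1]^n$,

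$$\sum_Tp_Tr_T\ \ge\ \mathrm{cap}_\alpha(p)\,\mathrm{cap}_\alpha(r)\prod_i\alpha_i^{\alpha_i}(1-\alpha_i)^{1-\alpha_i}.$$

**Lemma 3.6.** Given a rational interior $y$ and $\epsilon'>0$, we can find in polynomial time a $k$-set $T$ with $g(T)\ge R(y)-\epsilon'$.

**Proof:** The polynomial $p(\zeta):=\det(I+\mathrm{Diag}(\zeta)C)$ is stable, and $p_T=\det C[T]$. Let $t$ minimize $R_t(y)$. Let $\zeta:=ty/(1-y)$ and $\alpha_i:=\zeta_i\,\partial_i\log p(\zeta)$. The choice of $t$ gives $\sum\alpha_i=k$, so $\alpha$ is interior. By convexity in $\log\zeta$, this $\zeta$ attains $\mathrm{cap}_\alpha(p)$. Since relative entropy is nonnegative,

$$\mathrm{cap}_\alpha(p)\prod_i\alpha_i^{\alpha_i}(1-\alpha_i)^{1-\alpha_i}=\exp(R(y))\prod_i\Big(\frac{\alpha_i}{y_i}\Big)^{\alpha_i}\Big(\frac{1-\alpha_i}{1-y_i}\Big)^{1-\alpha_i}\ge\exp(R(y)).$$

Let $e_k$ be the $k$th elementary symmetric polynomial, which is stable. Choose $c>0$ minimizing $\log e_k(c)-\sum\alpha_i\log c_i$ to within $\epsilon'$. Then $r(\zeta):=e_k(c\zeta)/e_k(c)$ has $\mathrm{cap}_\alpha(r)\ge\exp(-\epsilon')$. Its coefficients form a distribution on $k$-sets. By Lemma 3.5, the mean of $\det C[T]$ under this distribution is at least $\exp(R(y)-\epsilon')$.

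Finding $c$ is a convex problem in $\log c$, and it can be confined to a box of polynomial size. To see this, note that an exact minimizer gives marginals $\alpha$. If two consecutive sorted entries of it had ratio $b$, an exchange argument would put some $\alpha_i$ within $n/b$ of 0 or 1. But $\alpha$ is at most exponentially close to the boundary.

The sum $\sum_{|T|=k}\det C[T]\prod_{i\in T}c_i$ is a coefficient of a characteristic polynomial. Conditioning on $i\notin T$ or on $i\in T$ corresponds to a deletion or a Schur complement. So the method of conditional expectations finds $T$. ■

We call this procedure *rounding* $y$. It already gives an explicit exponent when $D(F)$ is nonsingular, although not a uniform one.

**Proposition 3.7.** If $D(F)$ is nonsingular and $G$ has condition number $\kappa$, then the optimally scaled linx bound closes the fraction $(1+1/\kappa)/2$ of the gap.

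**Proof:** That bound is $\det D(E)\exp(\frac12\max_{\mathcal Y}\Lambda)$, where $\Lambda$ is formed from $C^2$ in place of $C$. By concavity, the maximum is the supremum over interior points. By Lemmata 3.4 and 3.6, it lies between $2z$ and $\max_T\log\det C^2[T]$. So it suffices to prove that $\psi(2)\ge(1+1/\kappa)\psi(1)$, where $\psi(p):=p\sigma-\log\det C^p[T]$.

Scale $C$ so that $\lambda_k(C)=1$. Split $L:=\log C$ into positive and negative parts, $L=L_+-L_-$. Then $\|L_+\|_{\rm op}+\|L_-\|_{\rm op}=\log\kappa$. Let $P$ project onto the span of the columns of $C^{p/2}$ indexed by $T$. Differentiation and the Cauchy–Schwarz inequality give

$$\psi'=\mathrm{tr}((I-P)L_+)+\mathrm{tr}(PL_-),$$

$$-\psi''=\|(I-P)LP\|^2\le\big(\|(I-P)L_+\|+\|L_-P\|\big)^2\le\psi'\log\kappa .$$

Hence $\psi'(p+1)\ge\psi'(p)/\kappa$. Integrate over $[0,1]$, using $\psi(0)=0$. ■

For the uniform result we need three more lemmata. With $V:=Y(I-Y)$, let

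$$U:=\begin{pmatrix}\sqrt t\,Y^{1/2}AQ\\(I-Y)^{1/2}Q\end{pmatrix},\qquad J:=\begin{pmatrix}0&V^{-1/2}\\-V^{-1/2}&0\end{pmatrix}.$$

Then $U^\top U=I$, $U^\top JU=0$, and

$$\Delta_{y,t}(h)=U^\top\mathrm{Diag}\Big(\frac hy,\,\frac{-h}{1-y}\Big)U,\qquad\Omega_{y,t}(h)=U^\top J\,\mathrm{Diag}(h,h)\,U. \tag{2}$$

**Lemma 3.8.** Let $y$ and $y'$ be interior, and let $\Theta$ stand for either $\Delta$ or $\Omega$.

(a) $\|\Theta_{y,t}(h)\|_{\rm op}\le|h|_y$.

(b) Suppose that $y'\ge y/2$, $1-y'\ge(1-y)/2$ and $1/4\le t'/t\le4$. Then each singular value of $\Omega_{y',t'}(h)$ is at most 4 times the corresponding one of $\Omega_{y,t}(h)$. The same holds for $\Delta$ if $t'=t$.

(c) For all $t$ and $t'$,

$$\|\Theta_{y,t'}(h)\|^2\le2\|\Theta_{y,t}(h)\|^2+8|h|_y^2\big(\Lambda_t(y)+\Lambda_{t'}(y)-2\Lambda(y)\big).$$

(d) Let $\phi:=\mathrm{tr}\,\Delta_{y,t}(h)$. With derivatives taken in $\log t$, both $|\phi'|$ and $|\phi''|$ are at most $2|h|_y\Lambda_t''(y)$.

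**Proof:** The middle factors in (2) do not depend on $t$, and they have operator norm at most $|h|_y$. This gives (a). Part (b) follows from $M_{t'}(y')\succeq\frac12\min\{1,t'/t\}M_t(y)$.

Take a singular value decomposition $Y^{1/2}A(I-Y)^{-1/2}=O_1\mathrm{Diag}(\sqrt\mu)O_0^\top$, and let $\pi:=t\mu/(1+t\mu)$. We may choose $Q$ so that $U=U_t$ has the blocks $O_1\mathrm{Diag}(\sqrt\pi)$ and $O_0\mathrm{Diag}(\sqrt{1-\pi})$. The $j$th columns of $U_t$ and $U_{t'}$ then have inner product

$$c_j=\frac{1+\sqrt{tt'}\mu_j}{\sqrt{(1+t\mu_j)(1+t'\mu_j)}}.$$

By (1),

$$\|U_t-U_{t'}\|^2=2\sum(1-c_j)\le-2\sum\log c_j=\Lambda_t(y)+\Lambda_{t'}(y)-2\Lambda_{\sqrt{tt'}}(y).$$

Since $\|\Theta_{y,t}(h)-\Theta_{y,t'}(h)\|\le2|h|_y\|U_t-U_{t'}\|$, we get (c).

Finally, $\phi=\sum(\pi_ja_j+(1-\pi_j)b_j)$, where $a_j$ and $b_j$ are independent of $t$ and at most $|h|_y$ in absolute value. Part (d) follows from $|\pi_j''|\le\pi_j'=\pi_j(1-\pi_j)$ and $\Lambda_t''=\sum\pi_j'$. ■

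From now on, constants in $O(\cdot)$ are absolute. Call a matrix *$\eta$-small* if its singular values satisfy $\sum\min\{\nu_j^2,1\}=O(\eta)$. Equivalently, it is the sum of a matrix of rank $O(\eta)$ and a matrix $B$ with $\|B\|^2=O(\eta)$. We may require that $\|B\|_{\rm op}\le1$.

Thus a sum or product of two $\eta$-small matrices is $\eta$-small. So is the product of an $\eta$-small matrix with a matrix of operator norm $O(1)$. An $\eta$-small matrix of operator norm $O(1)$ has squared Frobenius norm $O(\eta)$. By Lemma 3.4, if $\omega_t(y)=O(\eta)$, then $\Omega_{y,t}(y)$ is $\eta$-small.

The following product rule is the key to passing $1/2$.

**Lemma 3.9.** Fix $t$ and an interior $y$, and omit these subscripts. Let $b$ and $b'$ have entries $O(1)$, and let $|h|_y=O(1)$. If $\Omega(b)$, $\Omega(b')$ and $\Delta(h)$ are $\eta$-small, then so are $\Omega(bb')$, $\Delta(bh)$ and $\Omega(h^2)$.

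**Proof:** For a $2\times2$ array $K$ of diagonal blocks, let $\Phi(K):=U^\top JKU$. The columns of $JU$ span the orthogonal complement of the range of $U$. So $JK_2U=U\Phi(K_2)+JUB$ for some $B$. Multiplying by $U^\top J^{-1}$ determines $B$, and multiplying by $U^\top JK_1J^{-1}$ then gives

$$\Phi(K_1K_2)=\big(U^\top JK_1J^{-1}U\big)\Phi(K_2)+\Phi(K_1)\big(U^\top K_2U-U^\top J^{-1}U\,\Phi(K_2)\big).$$

We have $\|J^{-1}\|_{\rm op}\le1/2$. Also $\|JK_1J^{-1}\|_{\rm op}=\|K_1\|_{\rm op}$, because $V$ commutes with each block of $K_1$. Hence, among arrays of operator norm $O(1)$, the property that $\Phi(K)$ is $\eta$-small passes to products.

Let $K_b:=\mathrm{Diag}(b,b)$ and $L_h:=J^{-1}\mathrm{Diag}(h/y,-h/(1-y))$. By (2), $\Phi(K_b)=\Omega(b)$ and $\Phi(L_h)=\Delta(h)$. It remains to note that $K_bK_{b'}=K_{bb'}$, $K_bL_h=L_{bh}$ and $L_h^2=K_{h^2}$. ■

**Lemma 3.10.** For interior $y$, there are $\rho_i\ge0$ with $\sum\rho_i\le\sigma+\Lambda_1(y)-2R(y)$ such that, whenever $h=y(1-y)b$,

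$$\max\big\{\|\Delta_{y,1}(h)\|^2,\ \|\Omega_{y,1}(h)\|^2\big\}\le4\sum\rho_ib_i^2 .$$

**Proof:** Let $\rho_i$ be the squared norm of column $i$ of $Q^\top(A-I)V^{1/2}$. We have

$$AHA-H=(A-I)HA+H(A-I),\qquad AH-HA=(A-I)H-H(A-I).$$

Since $V^{1/2}AQ$ and $V^{1/2}Q$ are contractions, the norm bounds follow.

With $B:=I-Y+AY$, expansion gives $M_1(y)=BB^\top+(A-I)V(A-I)$. Therefore

$$\sum\rho_i=n-\mathrm{tr}(Q^\top BB^\top Q)\le-\log\det(Q^\top BB^\top Q)=\Lambda_1(y)-2\log\det B .$$

Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $A$. For any index set $T$, let $a^T:=\prod_{j\in T}a_j$. Expanding in an eigenbasis of $A$, there are $c_T\ge0$ with

$$\det B=\sum_Tc_Ta^T,\qquad\exp(R_t(y))=\sum_Tc_T\,t^{|T|-k}(a^T)^2 .$$

Now $a^T\le\exp(\sigma/2)\,a_k^{|T|-k}$. Taking $t=1/a_k$ gives $R(y)\le\sigma/2+\log\det B$, as required. ■

## 4. The Algorithm and Its Analysis.

Rounding a point $y$ yields $\Lambda_t(y)+\omega_t(y)$, where $t$ minimizes $R_t(y)$. The algorithm first maximizes the concave term. It then looks for directions along which that term is nearly constant while the commutator $\Omega$, which determines $\omega_t$, changes substantially.

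Let $\delta$ be a sufficiently small absolute constant, and let $\tau:=\lceil\log(1/\delta)\rceil$. All optimizations and roundings have tolerance $\delta\epsilon$.

**Step 1.** Find an interior $u$ and $t>0$ such that

$$\mathrm{tr}\big(M_t(u)^{-1}M_t(y)\big)\le n+\delta\epsilon\quad(y\in\mathcal Y),\qquad R_t(u)\le R(u)+\delta\epsilon. \tag{3}$$

Replace $C$ by $tC$. This shifts $g$, $\sigma$, $\Lambda$ and $R$ by a common constant, and it makes (3) hold with $t=1$. Put $\Lambda^*:=\Lambda_1(u)$, $\Delta:=\Delta_{u,1}$ and $\Omega:=\Omega_{u,1}$, using $Q=M_1(u)^{-1/2}$.

**Step 2.** For $j=1,\dots,4$, construct a vector $h^j$ as follows. Let $\Pi_j$ be the orthogonal projection of the space of matrices onto the complement of $\Omega(h^1),\dots,\Omega(h^{j-1})$. Define

$$q_j(h):=\|\Pi_j\Omega(h)\|^2-\delta^{-1/2}\|\Delta(h)\|^2 .$$

Maximize the mean of $q_j(u(1-u)b)$ over random vectors $b$ with $\mathbb E\,b_i^2\le1$. This is a semidefinite program in $\mathbb E\,bb^\top$. Factor its solution as $LL^\top$.

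Let $\chi$ range over a polynomial-size sample space of $2\tau$-wise independent uniform signs (Alon, Babai and Itai (1986)). Truncate the entries of $b=L\chi$ to $[-\tau,\tau]$, giving $\hat b$. Let $h^j$ be the vector $u(1-u)\hat b$ with the greatest value of $q_j$, and put $\ell_j(h):=\langle\Omega(h^j),\Omega(h)\rangle$.

**Step 3.** Form the convex set

$$\mathcal K:=\{y\in\mathcal Y:\ \Lambda(y)\ge\Lambda^*-\delta^{1/3}(\sigma-\Lambda^*)\}.$$

If it is nonempty, then for each $j$ find interior points $y$ and $y'$ that minimize and maximize $\ell_j$ over $\mathcal K$. The tolerance applies to both the objective and the constraint on $\Lambda$. Record $(2y+y')/3$ and $(y+2y')/3$.

**Step 4.** Round $u$ and all recorded points. Return the best set $T$ found.

We first check that these steps take polynomial time. Steps 1 and 3 each work on a copy of $\mathcal Y$ shrunk toward its center by a factor $1-\xi$, with $\log(1/\xi)$ polynomial and large enough for that step. Shrinking replaces $M_t(y)$ by a matrix that is at least $(1-\xi)M_t(y)$, so its effect is within the tolerance, uniformly in $t$. On the shrunken polytope, (1) confines the minimizing values of $t$ to an interval $[2^{-p},2^p]$ with $p$ polynomial. There, $\Lambda_t$, $R_t$ and their first two derivatives have singly exponential bounds. Hence the ellipsoid method solves the convex programs to exponential accuracy (see Grötschel, Lovász and Schrijver (1988)).

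For Step 1, let $u(t)$ be an approximate maximizer of $\Lambda_t$. The partial derivative of $R_t(y)$ in $\log t$, evaluated at $y=u(t)$, has opposite signs at the ends of the interval. Bisection finds exponentially close values $t$ and $t'$ with opposite signs. A second bisection, between $(u(t),t)$ and $(u(t'),t')$, finds a pair at which this derivative is exponentially small. Convexity in $\log t$ then gives the second part of (3). By concavity, the point found is still an approximate maximizer, and its first-order optimality condition is the first part of (3).

The projections $\Pi_j$ are computed from rational approximations of the $\Omega(h^i)$. In the only case where their accuracy matters, we show below that these matrices have a well-conditioned Gram matrix.

For the analysis, suppose that the output violates Proposition 3.2:

$$\sigma-g(T)>(2-\delta)\gamma+\epsilon. \tag{4}$$

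We assume (4) in Lemmata 4.1–4.5 and derive a contradiction. Let $v$ be the incidence vector of an optimal $k$-set. By (3) and concavity, $\Lambda_1\le\Lambda^*+\delta\epsilon$ on $\mathcal Y$. With Lemmata 3.4 and 3.6, we get

$$\sigma-2\gamma\le\Lambda(v)\le\Lambda^*+\delta\epsilon\le R_1(u)+\delta\epsilon\le R(u)+2\delta\epsilon\le g(T)+3\delta\epsilon .$$

Together with (4), this forces $\epsilon\le\gamma$, so all tolerances are at most $\delta\gamma$. It also shows that every term of the chain is $\sigma-2\gamma+O(\delta\gamma)$. Thus

$$\Lambda^*=\sigma-2\gamma+O(\delta\gamma),\qquad\Lambda(v),\,R(u)\ge\Lambda^*-O(\delta\gamma),\qquad\omega_1(u)=O(\delta\gamma), \tag{5}$$

$$\Lambda_1\le\Lambda^*+\delta\gamma\ \text{ on }\mathcal Y,\qquad R\le\Lambda^*+O(\delta\gamma)\ \text{ at every recorded point}. \tag{6}$$

We write $a\lesssim b$ if $a\le O(\tau^c)\,b$ for an absolute constant $c$. Any fixed positive power of $\delta$ overcomes such a factor as $\delta\to0$.

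By (5), the weights of Lemma 3.10 at $u$ have sum $O(\gamma)$. That lemma and Lemma 3.8(a) give

$$\|\Omega(h^j)\|^2\lesssim\gamma,\qquad\|\Omega(h^j)\|_{\rm op}\le\tau. \tag{7}$$

**Lemma 4.1.** Let $\delta\gamma\le\eta\le\gamma$, and let $y$ be interior with $\Lambda_1(y)\ge\Lambda^*-O(\eta)$. For a suitable choice of $Q$ at $y$, there is a matrix $P$ with

$$\Delta(h)=P\Delta_{y,1}(h)P,\qquad\Omega(h)=P\,\Omega_{y,1}(h)P,\qquad\|P-I\|^2=O(\eta).$$

Moreover, if $|h|_y\le1$, then $|\ell_j(h)|\lesssim\sqrt\gamma\,\|\Omega_{y,1}(h)\|+\sqrt{\gamma\eta}$.

**Proof:** With $Q=M_1(u)^{-1/2}$, let $P:=(QM_1(y)Q)^{1/2}$, and use $QP^{-1}$ at $y$. For $a>0$, we have $(a-1)^2\le a^2-1-\log a^2$. So by (3),

$$\|P-I\|^2\le\mathrm{tr}P^2-n-\log\det P^2=O(\eta).$$

Write $B:=\Omega_{y,1}(h)$, so that $\|B\|_{\rm op}\le1$. Then

$$\Omega(h)=B+(P-I)B+B(P-I)+(P-I)B(P-I).$$

The two middle terms have Frobenius norm $O(\sqrt\eta)$, and the last has trace norm $O(\eta)$. Now apply (7). ■

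Let

$$d:=(v-u)/2,\qquad w:=u+d,\qquad h^*:=4u(1-u)d .$$

The midpoint $w$ is interior, and $|d|_w\le1$. The direction $d$ need not be feasible in Step 2, but $h^*/2$ is. We show next that $h^*$ can stand in for $d$.

**Lemma 4.2.** We have $\|\Delta(h^*)\|^2=O(\delta\gamma)$, $\ \|\Omega(h^*)\|^2\ge\gamma/100$, and $|\ell_j(d-h^*)|\lesssim\sqrt\delta\,\gamma$.

**Proof:** Write $\Delta_w$ and $\Omega_w$ for $\Delta_{w,1}$ and $\Omega_{w,1}$, and let "small" mean $\delta\gamma$-small. By concavity, (5) and (6), we have $\Lambda_1(w)=\Lambda^*+O(\delta\gamma)$. So Lemma 3.4 gives

$$\|\Delta_w(d)\|^2\le-\log\det\big(I-\Delta_w(d)^2\big)=2\Lambda_1(w)-\Lambda_1(u)-\Lambda_1(v)=O(\delta\gamma).$$

By (5) and Lemma 3.8(b), $\Omega_w(u)$ is small. Since $v^2=v$, we have $4d^2=2(1-2u)d+u-u^2$, and so

$$d-h^*=(1-2u)^2d=\tfrac12(1-2u)(4d^2-u+u^2).$$

Lemma 3.9 shows that $\Omega_w(d^2)$ is small. A bounded number of further applications shows that $\Omega_w(d-h^*)$ and $\Delta_w(h^*)$ are small. By Lemma 4.1, $\Delta(h^*)$ is small as well. Since $|d-h^*|_w\le1$ and $|h^*|_u\le2$, we conclude that

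$$\|\Omega_w(d-h^*)\|^2=O(\delta\gamma),\qquad\|\Delta(h^*)\|^2=O(\delta\gamma).$$

With Lemma 4.1, this proves the first and third claims.

For the second claim, let $B_0:=I+\Omega_w(u)$ and $B_1:=\Delta_w(d)+2\Omega_w(d)$. As $\Omega_w(u)$ is skew-symmetric, $\|B_0^{-1}\|_{\rm op}\le1$ and $\|B_0^{-1}-I\|^2\le2\log\det B_0$. Every real square matrix $B$ satisfies $\log|\det(I+B)|\le\mathrm{tr}B+\frac12\|B\|^2$. So Lemma 3.4 gives

$$\begin{aligned}z-\Lambda_1(w)=\log\det(B_0+B_1)&\le\log\det B_0+\mathrm{tr}(B_0^{-1}B_1)+\tfrac12\|B_1\|^2\\&\le2\log\det B_0+\mathrm{tr}B_1+\|B_1\|^2 .\end{aligned}$$

The left side is $\gamma+O(\delta\gamma)$. On the right, $\log\det B_0\le16\,\omega_1(u)$ by Lemma 3.8(b), and $\mathrm{tr}B_1\le\Lambda_1(w)-\Lambda_1(u)$ by concavity. Both bounds are $O(\delta\gamma)$. Hence $4\|\Omega_w(d)\|^2\ge\gamma-O(\delta\gamma)$, and so $\|\Omega_w(h^*)\|^2\ge\gamma/6$. Lemma 3.8(b) now gives $\|\Omega(h^*)\|^2\ge\gamma/96$. ■

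**Lemma 4.3.** For each $j$,

$$\|\Pi_j\Omega(h^j)\|^2\ge\tfrac14\|\Pi_j\Omega(h^*)\|^2-O(\sqrt\delta\,\gamma),\qquad\|\Delta(h^j)\|^2\lesssim\sqrt\delta\,\gamma .$$

**Proof:** We have $|h_i^*/2|\le u_i(1-u_i)$, so the semidefinite program has value at least $q_j(h^*/2)$. Khintchine's inequality gives $\mathbb E\,b_i^{2\tau}\le(2\tau-1)!!\le\tau^\tau$. Hence, for small $\delta$,

$$\mathbb E(b_i-\hat b_i)^2\le\tau^{2-\tau}\le\delta^2.$$

By Lemma 3.10 and the Cauchy–Schwarz inequality, truncation changes the mean of $q_j$ by at most

$$4(1+\delta^{-1/2})\Big(\mathbb E\sum\rho_i(b_i-\hat b_i)^2\Big)^{1/2}\Big(\mathbb E\sum\rho_i(b_i+\hat b_i)^2\Big)^{1/2}=O(\sqrt\delta\,\gamma).$$

With Lemma 4.2, we get $q_j(h^j)\ge\frac14\|\Pi_j\Omega(h^*)\|^2-O(\sqrt\delta\,\gamma)$. Both claims follow from the definition of $q_j$ and (7). ■

Membership in $\mathcal K$ involves every value of $t$, while the estimates so far concern $t=1$. The next lemma covers the other values, at the cost of three linear constraints.

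**Lemma 4.4.** There is a subspace $\mathcal M\subset\mathbb R^n$ of codimension at most 3 such that, for $h\in\mathcal M$ with $|h|_w\le1/4$, we have $w+h\in\mathcal Y$ and

$$\Lambda(w+h)\ge\Lambda^*-O\big(\delta\gamma+\|\Delta(h)\|^2\big).$$

**Proof:** We begin with $h=0$. For $t\in[1/4,4]$, Lemma 3.8(b) and (5) give

$$\Lambda_t(u)\ge R(u)-16\,\omega_1(u)\ge\Lambda^*-O(\delta\gamma).$$

Since $\Lambda_t(v)=\Lambda(v)$, concavity gives the same lower bound for $\Lambda_t(w)$. Let $\bar t$ minimize $\Lambda_t(w)$. If $\bar t\in[1/4,4]$, we are done.

Otherwise, let $t_1\in\{1/4,4\}$ lie between 1 and $\bar t$. Convexity in $\log t$ gives

$$|\Lambda'_{t_1}(w)|\log4\le\Lambda_1(w)-\Lambda_{t_1}(w)=O(\delta\gamma).$$

Let $\phi(t):=\mathrm{tr}\,\Delta_{w,t}(d)$, which is the derivative of $\Lambda_t$ at $w$ along $d$. By concavity,

$$\phi(t_1)\le\Lambda_{t_1}(w)-\Lambda_{t_1}(u)\le O(\delta\gamma).$$

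By Lemma 3.8(d), $|\phi(\bar t)-\phi(t_1)|\le2|\Lambda'_{t_1}(w)|$. Hence

$$\Lambda(v)\le\Lambda_{\bar t}(w)+\phi(\bar t)\le\Lambda(w)+O(\delta\gamma).$$

This settles $h=0$, and it shows that $\Lambda_1(w)-\Lambda(w)=O(\delta\gamma)$.

Let $\mathcal M$ consist of those $h$ with $\sum h_i=0$ for which $\mathrm{tr}\,\Delta_{w,t}(h)$ and its derivative in $\log t$ both vanish at $\bar t$. Take such an $h$ with $|h|_w\le1/4$. Fix any $t$, and let $r:=\Lambda_t(w)-\Lambda(w)$. Integrating Lemma 3.8(d) twice gives $|\mathrm{tr}\,\Delta_{w,t}(h)|\le r/2$. Parts (c) and (b) of that lemma give

$$\|\Delta_{w,t}(h)\|^2\le r/2+O\big(\delta\gamma+\|\Delta(h)\|^2\big).$$

As $\log(1+a)\ge a-a^2$ for $|a|\le1/4$, we obtain

$$\Lambda_t(w+h)\ge\Lambda(w)+r-\frac r2-\frac r2-O\big(\delta\gamma+\|\Delta(h)\|^2\big).$$

Taking the infimum over $t$ completes the proof. ■

Finally, we use the assumption that the recorded points gave no improvement.

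**Lemma 4.5.** For each $j$, we have $\max_{\mathcal K}\ell_j-\min_{\mathcal K}\ell_j\lesssim\delta^{1/6}\gamma$.

**Proof:** By (5), $v\in\mathcal K$, so Step 3 is carried out. Let $\eta:=\delta^{1/3}\gamma$. Let $y^1$ and $y^2$ be the points recorded for $j$, and let $h:=y^2-y^1$. Up to the tolerance, the quantity to be bounded is $3\ell_j(h)$. By concavity, $\Lambda(y^i)\ge\Lambda^*-O(\eta)$.

Let $t_i$ minimize $R_t(y^i)$. By (6),

$$\omega_{t_i}(y^i)=O(\eta),\qquad\Lambda_{t_i}(y^i)\le\Lambda^*+O(\eta).$$

The vectors $y^1$ and $y^2$ agree entrywise within a factor of 2, and so do $1-y^1$ and $1-y^2$. So the numbers $\mu_j$ in (1) for $R_t(y^1)$ and $R_t(y^2)$ agree within a factor of 4. It follows that $1/4\le t_1/t_2\le4$.

By Lemma 3.8(b), both $\Omega_{y^1,t_1}(y^1)$ and $\Omega_{y^1,t_1}(y^2)$ are $\eta$-small. Also $|h|_{y^1}\le1$, because $y^1\pm h\in\mathcal Y$. Therefore $\|\Omega_{y^1,t_1}(h)\|^2=O(\eta)$. Lemma 3.8(c) and (6) give $\|\Omega_{y^1,1}(h)\|^2=O(\eta)$. By Lemma 4.1, $|\ell_j(h)|\lesssim\sqrt{\gamma\eta}=\delta^{1/6}\gamma$. ■

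**Proof of Proposition 3.2:** Assume (4). By (5) and Lemma 4.4, both $v$ and $w$ lie in $\mathcal K$. Since $d=v-w$, Lemmata 4.5 and 4.2 give

$$|\langle\Omega(h^j),\Omega(h^*)\rangle|\lesssim\delta^{1/6}\gamma\qquad(j=1,\dots,4). \tag{8}$$

We claim that $\|\Pi_j\Omega(h^j)\|^2\ge\gamma/1000$ for each $j$. Suppose that this holds for all earlier indices. Then the Gram matrix of $\Omega(h^1),\dots,\Omega(h^{j-1})$ has determinant at least $(\gamma/1000)^{j-1}$. By (7), its entries are $\lesssim\gamma$ in absolute value, so its inverse has norm $\lesssim1/\gamma$. By (8), the projection of $\Omega(h^*)$ onto the span of these matrices has squared norm $\lesssim\delta^{1/3}\gamma$. Lemma 4.2 then gives $\|\Pi_j\Omega(h^*)\|^2\ge\gamma/200$, and Lemma 4.3 gives the claim. In the same way, the inverse of the Gram matrix of all four matrices has norm $\lesssim1/\gamma$.

Since $\mathcal M$ has codimension at most 3, there is a unit vector $a\in\mathbb R^4$ with $h:=\sum a_jh^j\in\mathcal M$. The bound on the inverse Gram matrix gives

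$$\gamma\lesssim\|\Omega(h)\|^2 .$$

We have $|h_i|\le2\tau u_i(1-u_i)$, so $|h|_w\le4\tau$. By Lemma 4.3, $\|\Delta(h)\|^2\lesssim\sqrt\delta\,\gamma$. For small $\delta$, Lemma 4.4 therefore places $w+h/(16\tau)$ in $\mathcal K$. By Lemma 4.5,

$$\|\Omega(h)\|^2=\sum_ja_j\ell_j(h)\lesssim\delta^{1/6}\gamma .$$

As $\gamma\ge\epsilon>0$, the last two displays give $1\lesssim\delta^{1/6}$. This is false when $\delta$ is a sufficiently small absolute constant. So (4) cannot hold, which proves Proposition 3.2 and, with it, Proposition 3.1. ■

Fixing a point in or out of the design gives a problem of the same form. So Proposition 3.1 applies to every branch-and-bound subproblem that has a nonsingular design. If P $\ne$ NP, Propositions 2.2 and 3.1 place the supremum of the efficiently attainable fractions strictly between $1/2$ and 1. We leave its value open.
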